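# Sharp Limits on Optimal Idle Descent Guidance with Limited Wind Preview

Claude

*Autonomous unpublished manuscript*

The singular arc method of Park and Clarke obtains the speed of a minimum fuel or minimum emissions idle descent from the wind and wind shear at the current altitude. This paper determines how far that property extends in their model, with a free top of descent. The forecast error has small amplitude $\varepsilon$ and curvature at most $\kappa$, and is confined to an altitude band on a nondegenerate singular arc. Two explicit thresholds $\kappa_1\le\kappa_2$ separate three regimes. Below $\kappa_1$, the singular arc method is exactly optimal. Above $\kappa_1$, every guidance law without wind preview has a worst-case loss of order at least $\varepsilon$, which is the order lost by ignoring the error. Between the thresholds, the loss can be made $o(\varepsilon)$ with a preview of $4\sqrt{\varepsilon\kappa/(\kappa_1(\kappa+\kappa_1))}$ in altitude, and the constant 4 cannot be reduced. Above $\kappa_2$, no preview of order $\sqrt\varepsilon$ suffices. In that regime we prove upper and lower bounds of the same form, and the loss decays with a preview scale proportional to $\kappa^{1/4}$.

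## Nomenclature

| | | |
|---|---|---|
| $\tilde D$ | = | Drag minus idle thrust |
| $G$ | = | Ground speed |
| $K_{cr}$, $K_{des}$ | = | Cruise cost per distance, descent cost per time |
| $m$ | = | Aircraft mass |
| $V$, $u$ | = | True airspeed and its along track component |
| $W=(W_h,W_c)$ | = | Along track and cross wind |
| $w$ | = | Wind forecast error |
| $z$ | = | Altitude lost, $h_0-h$ |
| $\gamma$ | = | Aerodynamic flight path angle |
| $\varepsilon$, $\kappa$ | = | Bounds on the amplitude and curvature of $w$ |
| $\Lambda$ | = | Preview distance in altitude |

## I. Introduction

The fuel burn and emissions of a continuous descent depend on a wind profile that is only partly known in advance. An aircraft measures the wind where it flies, but the wind below it must come from forecasts, other aircraft, or remote sensing. It is therefore important to know when optimal guidance needs such information, and how much.

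Franco, Rivas and Valenzuela [1] applied singular control theory to unpowered descents in an altitude-dependent wind. Park and Clarke [2] included cross wind, emissions and the flight envelope, and generated the trajectory from two bang arcs joined by singular and boundary arcs. Their singular arc is an algebraic relation among speed, altitude, wind and shear. They checked the necessary conditions on examples, but did not determine the winds for which this structure is valid. Cots et al. [3] studied singular and boundary arcs in climb under constant wind. Williams [4] evaluated the fuel penalty of mismodeled winds numerically, and Dalmau, Prats and Baxley [5] simulated re-planning with winds observed by nearby aircraft. These studies assess particular methods and do not bound what all methods can achieve.

Related questions have been studied outside aviation. Arrow [6] showed that a myopic investment policy must be replaced by an anticipating one when a rate constraint is active, and there is a large literature on forecast horizons [7]. Badiei, Li and Wierman [8] analyzed online convex optimization with ramp constraints. Li, Qu and Li [9] proved upper and lower regret bounds that are exponential in the prediction window, for quadratic switching costs. These results do not give thresholds or horizons for the descent problem, where the disturbance moves the optimal speed through its derivative and is bounded in both amplitude and curvature.

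This paper bounds the worst-case loss of every deterministic guidance law in the model of [2], for small forecast errors supported on a nondegenerate singular arc. We find the exact curvature at which local wind data stop being sufficient, the exact preview needed beyond it, and a second curvature above which no preview of that order suffices. The proofs use Miele's treatment of linear integrals [10], the concave envelope of isotonic regression [11], and Assouad's averaging over independent binary choices [12].

Section II formulates the problem and states the theorem. Section III proves the lower bounds and settles the first two regimes. Section IV gives an algorithm for the third. Section V evaluates the thresholds in an example, and section VI concludes.

## II. Optimal Control Problem Formulation

### A. Flight Dynamic Model and Cost

The aircraft holds its track, so its air velocity has horizontal components $(u,-W_c)$, where $u=G-W_h$ and $V^2=u^2+W_c^2$. With $P=V\tilde D/m$, the equations of motion of [2] are

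$$V\dot V=-P-g\dot h-u\dot W_h+W_c\dot W_c,\qquad \dot h=V\gamma .$$

Hence $u\dot G=-P-g\dot h$. The rate of descent (ROD) is bounded away from zero, so $z\in[0,z_f]$ can be the independent variable:

$$uG'=g-P\,\frac{dt}{dz}. \tag{1}$$

The bounds on $\gamma$ and ROD become

$$f_-(G,W,z)\le G'\le f_+(G,W,z), \tag{2}$$

where $f_\pm$ are Lipschitz and do not involve the shear. A Lipschitz function $G$ is *admissible* if it satisfies Eq. (2), the calibrated airspeed and Mach limits, and the prescribed end speeds. We assume that the aircraft data are smooth, with $u>0$ and $P>0$, near the compact flight envelope.

The cost in Problem 1 of [2] is $\int(K_{des}-K_{cr}G)\,dt$. Let $W=W^0+w$, where $W^0$ is a smooth forecast. By Eq. (1) the cost is

$$J_w(G)=\int_0^{z_f}(A+BG')\,dz,\qquad A=-gF,\quad B=uF,\quad F=\frac{K_{cr}G-K_{des}}{P}. \tag{3}$$

Here $A$, $B$ and $F$ are functions of $(G,W,z)$, and subscripts $G,W,z$ denote partial derivatives. Choose $\Psi$ with $\Psi_G=B$. Up to a constant fixed by the end conditions, $J_w=\int L_w(G,z)\,dz$, where $L_w=A-\Psi_z-\Psi_W\cdot W'$. Thus

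$$\partial_GL_w=\Gamma(G,W,W',z):=A_G-B_z-B_W\cdot W'. \tag{4}$$

The singular arc is $\Gamma=0$. For $W_c\equiv0$, one has $\Gamma=-m\Gamma_s/(V\tilde D^2)$, with $\Gamma_s$ as in Eq. (44) of [2].

### B. Nominal Trajectory

We assume that the method of [2] works for the forecast, in the following sense.

- **(A1)** For $w=0$, on a neighborhood of the envelope, $\Gamma$ has the sign of $G-G_s(z)$ for a continuous curve $G_s$.
- **(A2)** The method returns an admissible trajectory $G_0$. It follows $G_s$ clipped to the envelope, and is joined to each end point by a bang arc integrated from that point toward the clipped curve.
- **(A3)** $I$ is a compact interval of positive length inside a singular arc of $G_0$. On $I$ the envelope limits are inactive, and along $G_0$

$$q=\Gamma_G>0,\qquad \beta=B_W\ne0,\qquad d_+=f_+-G_0'>0,\qquad d_-=G_0'-f_->0 .$$

Suppose that $w$ vanishes outside $I$. Then every $G$ that is admissible in $W^0+w$ satisfies

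$$L_0(G(z),z)\ge L_0(G_0(z),z)\qquad (z\notin I). \tag{5}$$

Indeed, by (A1) the clipped curve minimizes $L_0(\cdot,z)$ over the envelope. Along each bang arc, scalar comparison in Eq. (2), started from the fixed end point, shows that $G_0(z)$ lies between $G(z)$ and that minimizer.

### C. Wind Errors and Guidance Laws

For $0<\kappa\le\infty$, let $\mathcal W(\varepsilon,\kappa)$ consist of the $C^{1,1}$ functions $w:\mathbb R\to\mathbb R^2$ that vanish outside $I$ and satisfy $|w|\le\varepsilon$ and $|w''|\le\kappa$ almost everywhere.

A *guidance law with preview* $\Lambda$ assigns an admissible $G_w$ to each $w$, with $G_w(z)$ determined by $w$ on $(-\infty,z+\Lambda]$. It may use the forecast, $\varepsilon$, $\kappa$ and unlimited computation. The case $\Lambda=0$ includes all re-planning from exact onboard measurements of wind and shear.

**Problem 1.** With $J_w^*$ the infimum of $J_w$ over admissible trajectories, find the minimum worst-case regret

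$$\operatorname{Reg}(\varepsilon,\kappa,\Lambda)=\inf_{\text{laws}}\ \sup_{w\in\mathcal W(\varepsilon,\kappa)}\big[J_w(G_w)-J_w^*\big].$$

As in [2], the top of descent is free and distance is priced at the cruise rate. Requiring a law to fix its top of descent in advance would preserve our lower bounds. The upper bounds concern the problem as stated.

Define

$$k_1(z)=\frac{q\min(d_+,d_-)}{|\beta|},\qquad k_2(z)=\frac{q\max(d_+,d_-)}{|\beta|},\qquad \kappa_i=\min_Ik_i . \tag{6}$$

For fixed $\kappa$ and $\lambda\ge0$, let $r_-$ and $r_+$ be the lower and upper limits, as $\varepsilon\to0$, of

$$\varepsilon^{-1}\operatorname{Reg}\big(\varepsilon,\kappa,\lambda\sqrt{\varepsilon/\kappa_1}\big).$$

**Theorem 1.** *Assume (A1)–(A3).*

*(a) If $\kappa<\kappa_1$, then $\operatorname{Reg}(\varepsilon,\kappa,0)=0$ for all small $\varepsilon$. The singular arc method attains this value.*

*(b) If $\kappa_1<\kappa\le\kappa_2$, put*

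$$\lambda^*=4\sqrt{\frac{\kappa}{\kappa+\kappa_1}} .$$

*Then $r_->0$ for $\lambda<\lambda^*$, and $r_+=0$ for $\lambda\ge\lambda^*$.*

*(c) Fix $\kappa_3>\kappa_2$. There are $c,C>0$, depending only on the nominal problem, $I$ and $\kappa_3$, such that for all $\kappa\in[\kappa_3,\infty]$ and $\lambda\ge0$,*

$$\frac{c\,e^{-C\lambda(\kappa_1/\kappa)^{1/4}}}{(1+\lambda)^2}\le r_-\le r_+\le\frac{C\,e^{-c\lambda(\kappa_1/\kappa)^{1/4}}}{(1+\lambda)^2}. \tag{7}$$

*The lower bounds remain true if the law is also given $w$ in advance at $o(\varepsilon^{-1/2})$ prescribed altitudes.*

By Lemma 1 below, flying $G_0$ regardless of $w$ has regret $O(\varepsilon)$. Thus, for every $\kappa>\kappa_1$, no law without preview improves on the nominal ground speed schedule by more than a constant factor in the worst case.

## III. Analysis of the Minimum Regret

### A. Singular Arc below the First Threshold

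If $R:\mathbb R\to[-1,1]$ and $|R''|\le\mu<\infty$, Taylor's inequality with step $R'/\mu$ gives

$$R'^2\le2\mu(1-R). \tag{8}$$

Applied in each direction, this yields $|w'|\le2\sqrt{\varepsilon\kappa}$.

*Proof of Theorem 1(a).* Both $w$ and $w'$ tend uniformly to zero. By (A1), $q>0$ and the implicit function theorem, for $z\in I$ the function $L_w(\cdot,z)$ has a unique minimizer near the envelope. It has the form $G_w(z)=\Phi(w(z),w'(z),z)$, where $\Phi$ is smooth, $\Phi(0,0,z)=G_0(z)$ and $\Phi_{w'}(0,0,z)=\beta/q$. Put $G_w=G_0$ outside $I$. This function is continuous, and on $I$

$$|G_w'-G_0'|\le\frac{|\beta|\kappa}{q}+O(\sqrt\varepsilon)\le\frac{\kappa}{\kappa_1}\min(d_+,d_-)+O(\sqrt\varepsilon).$$

So $G_w$ is admissible for small $\varepsilon$. By Eq. (5) and the choice of $\Phi$, it minimizes the integrand at every altitude. It is the trajectory of [2] for the true wind, and it needs no preview because $w'(z)$ is a left derivative. $\square$

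### B. Equivalent Local Problem

Fix $T\ge2$ and put $\ell(z)=\sqrt{\varepsilon/k_1(z)}$. Divide $I$ into consecutive *cells* $[z_j,z_j+T\ell(z_j)]$ and a remainder of length $O(\sqrt\varepsilon)$. A bar denotes a coefficient frozen at the left end of each piece. Consider

$$E_w(\eta)=\int_I\Big(\tfrac12\bar q\eta^2+\bar\beta\cdot w\,\eta'\Big)dz,\qquad -\bar d_-\le\eta'\le\bar d_+ . \tag{9}$$

**Lemma 1.** *Let $\theta=1-\varepsilon^{1/4}$. There are numbers $j(w)$ such that, for each fixed $K$ and all small $\varepsilon$, the following hold uniformly in $w\in\mathcal W(\varepsilon,\infty)$.*

*(i) If $G$ is admissible and $J_w(G)\le j(w)+K\varepsilon$, then $\eta=\theta(G-G_0)$ obeys the slope bounds in Eq. (9), and $J_w(G)\ge j(w)+E_w(\eta)-o(\varepsilon)$.*

*(ii) If $\eta$ obeys those bounds, vanishes at the ends of $I$ and outside $I$, and satisfies $|\eta|\le K\sqrt\varepsilon$, then $G=G_0+\theta\eta$ is admissible and $J_w(G)=j(w)+E_w(\eta)+o(\varepsilon)$.*

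*Proof.* Set $j(w)=J_0(G_0)+\int_I(A_W+B_WG_0')\cdot w\,dz$, evaluated on the nominal trajectory, and put $\zeta=G-G_0$. Since $G'$ is bounded, expanding Eq. (3) in $w$ gives

$$J_w(G)-j(w)=\int_0^{z_f}\!\big[L_0(G,z)-L_0(G_0,z)\big]dz+\int_I\beta\cdot w\,\zeta'\,dz+O\big(\varepsilon\sup_I|\zeta|+\varepsilon^2\big).$$

Outside $I$, the bracket is nonnegative in case (i), by Eq. (5), and zero in case (ii). On $I$, it equals $\frac12q\zeta^2+O(|\zeta|^3)$. It is also at least $c\zeta^2$, by (A1), (A3) and compactness.

In case (i) it follows that $\int_I\zeta^2=O(\varepsilon)$. As $\zeta$ is uniformly Lipschitz, $\sup_I|\zeta|=O(\varepsilon^{1/3})$. Both estimates also hold in case (ii). Dropping the remainders, freezing the coefficients and scaling by $\theta$ therefore change the cost by $O(\varepsilon^{5/4})$.

The bounds on $\zeta'$ from Eq. (2) differ from those in Eq. (9) by $O(\varepsilon^{1/3})$, and the factor $\theta$ absorbs this difference. In case (ii) the envelope limits remain inactive on $I$. $\square$

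We now normalize a cell, evaluating all coefficients at $z_j$. Let $d=\min(d_+,d_-)$. Take the upper sign below if $d_+\le d_-$, and the lower sign otherwise:

$$z=z_j+\ell x,\qquad \eta=\pm d\,\ell\,y(x),\qquad R(x)=\pm\frac{\beta\cdot w}{\varepsilon|\beta|}.$$

The local parameters are

$$\rho=k_2/k_1\ge1,\qquad \mu=\kappa/k_1,\qquad p=\lambda\sqrt{k_1/\kappa_1}, \tag{10}$$

where $p$ is the preview in units of $\ell$. Put $\bar\rho=\max_I\rho$. The cell contributes $\varepsilon|\beta|d\,\ell\,Q^T(y)$ to $E_w$, with $Q^T$ defined as follows.

**Problem 2.** Let $\mathcal C_\mu$ consist of the compactly supported $C^{1,1}$ functions $R:\mathbb R\to[-1,1]$ with $|R''|\le\mu$. Call a Lipschitz function $y$ *feasible* if $-\rho\le y'\le1$. For $R\in\mathcal C_\mu$, minimize

$$Q^T(y)=\int_0^T\big(\tfrac12y^2+Ry'\big)dx$$

over feasible $y$, with free end values.

Call $Y$ an *extremal* for $R$ if $y=Y'$ is feasible and the switching function $\sigma=Y-R$ satisfies, almost everywhere,

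$$y'=1\ \text{ where }\sigma>0,\qquad y'=-\rho\ \text{ where }\sigma<0 .$$

For any feasible $\hat y=y+e$, integration by parts gives

$$Q^T(\hat y)-Q^T(y)=\tfrac12\int_0^Te^2-\int_0^T\sigma e'+\big[Ye\big]_0^T,\qquad -\sigma e'\ge0 . \tag{11}$$

An *ambiguous pair* with preview $p$, length $T$ and rate $a$ consists of $R_0,R_1\in\mathcal C_\mu$ and extremals $Y_0,Y_1$ for them on $\mathbb R$. All four functions vanish outside one interval of length $T$, and for some $s$,

$$R_0=R_1\ \text{ on }(-\infty,s+p],\qquad \int_{-\infty}^s(y_0-y_1)^2\,dx\ge aT .$$

A *rule* with preview $p$ and rate $a$ assigns a feasible $y$ on $[0,T]$ to every $T\ge2$ and $R\in\mathcal C_\mu$. The value $y(x)$ is determined by $T$ and by $R$ on $(-\infty,x+p]$. For a constant $C_0$,

$$|y|\le C_0,\qquad Q^T(y)\le\inf Q^T+aT+C_0 .$$

**Lemma 2.** *(i) Suppose that ambiguous pairs with common $T$ and $a$ exist for the parameters (10) at every point of an interval $I'\subset I$. Then $r_-\ge\frac a8\int_{I'}|\beta|d\,dz$. This remains true if $w$ is known in advance at $o(\varepsilon^{-1/2})$ prescribed altitudes.*

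*(ii) Suppose that rules with common $a$ and $C_0$ exist at every point of $I$. Then $r_+\le a\int_I|\beta|d\,dz$.*

*Proof.* (i) Translate each pair to $[0,T]$. In each cell contained in $I'$, choose $i\in\{0,1\}$ by an independent fair coin and set $w=\pm\varepsilon R_i\bar\beta/|\bar\beta|$. Set $w=0$ elsewhere. Then $w\in\mathcal W(\varepsilon,\kappa)$. The concatenated $y_i$ give an upper bound for $J_w^*$ by Lemma 1(ii).

It suffices to consider laws with regret at most $K\varepsilon$, where $K$ is a fixed number above the claimed bound. Taking $\eta=0$ shows that $J_w^*\le j(w)+o(\varepsilon)$. So Lemma 1(i) applies to the law and gives a feasible $\hat y$ in each cell. Pieces with $w=0$ contribute nonnegatively. By Eq. (11), the regret is at least

$$\sum_{\text{chosen cells}}\varepsilon|\beta|d\,\ell\cdot\tfrac12\int_0^T(\hat y-y_i)^2\,dx-o(\varepsilon).$$

Reversing the coin of one cell does not change $\hat y$ on the part $x\le s$ of that cell. There, the mean of $\frac12(\hat y-y_i)^2$ over $i$ is at least $\frac18(y_0-y_1)^2$. The mean regret is therefore at least $\frac a8\varepsilon\sum|\beta|d\,T\ell-o(\varepsilon)$, and the sum is a Riemann sum.

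If some altitudes are known in advance, set $w=0$ in the cells containing them. Those cells have total length $o(1)$.

(ii) Apply the rule in each cell and clip $y$ to $[-\tau,\tau]$, where $\tau=\min(x,T-x)$. Clipping preserves feasibility and the preview. It alters $y$ only within $C_0$ of the ends, so it changes $Q^T$ by a constant independent of $T$.

Concatenate these functions, with zero on the remainder, and obtain a guidance law from Lemma 1(ii). Apply Lemma 1(i) to a nearly optimal trajectory. That trajectory gains at most $O(\varepsilon^{3/2})$ on the remainder. Hence $r_+\le(a+C/T)\int_I|\beta|d\,dz$. Let $T\to\infty$. $\square$

### C. One Active Control Bound

Put $t_\mu=2\sqrt{\mu/(1+\mu)}$.

**Lemma 3.** *Let $\mu\le\rho\le\bar\rho$.*

*(i) There is a rule with preview $2t_\mu$ and rate zero, with $C_0$ depending only on $\bar\rho$.*

*(ii) If $\mu>1$ and $0\le p<2t_\mu$, there is an ambiguous pair with preview $p$ and positive rate. The pair does not depend on $\rho$.*

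*Proof.* (i) Define $Y$ so that $Y-x^2/2$ is the least concave majorant of $R-x^2/2$ on $\mathbb R$. Then $R\le Y\le1$. Each component of $\{Y>R\}$ is therefore bounded. On such a component, $Y$ agrees with a parabola

$$\Pi(x)=\Pi(x_0)+\tfrac12(x-x_0)^2$$

that majorizes $R$ on all of $\mathbb R$ and is tangent to $R$ at both ends of the component.

Thus $y=Y'$ equals $R'$ on the contact set and interpolates $R'$ linearly across each component. It follows that $-\mu\le y'\le1$, and that $|y|\le2\sqrt\mu$ by Eq. (8). Since $\mu\le\rho$, $Y$ is an extremal.

We have $\Pi(x_0)\ge R(x_0)\ge-1$. At a point of tangency at distance $t$ from $x_0$, Eq. (8) gives

$$t^2\le2\mu\big(2-\tfrac12t^2\big),\qquad\text{that is,}\qquad t\le t_\mu .$$

Each component consequently has length at most $2t_\mu$. The concave majorant at $x$ is then the maximum over chords that span $x$ and have at most this length. So $Y(x)$ depends only on $R$ in $[x-2t_\mu,x+2t_\mu]$. In particular, $Y$ has compact support, and the left derivative $y(x)$ needs preview at most $2t_\mu$.

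By Eq. (11), $Q^T(\hat y)-Q^T(y)\ge\frac12\int e^2-|e(0)|-|e(T)|$. The right side is bounded below by a constant, because $e$ is $(1+\rho)$-Lipschitz and $T\ge2$.

(ii) Choose $1<\mu'<\mu$ and $t$ with $p<2t<2t_{\mu'}$. Then $H=\frac12t^2(1+1/\mu')<2$. Put $\Pi(x)=(x^2-H)/2$.

Define an even $C^{1,1}$ function $\bar R$ as follows. It equals $\Pi$ on $[0,t]$. It continues with second derivative $-\mu'$ until its slope vanishes, which occurs at height $H/2$. It then decreases to zero with $|\bar R''|\le1$, and stays zero. We have $|\bar R|<1$, and $\bar R<\Pi$ outside $[-t,t]$.

Let $\delta=t-p/2$. Take smooth nonnegative functions $\phi_1$ and $\phi_0$ that are positive exactly on $(-t,t)$ and on $(t-\delta,t+\delta)$, respectively. For small $\xi>0$, both

$$R_1=\bar R-\xi\phi_1,\qquad R_0=R_1-\xi\phi_0$$

belong to $\mathcal C_\mu$. Let $Y_1$ and $Y_0$ be their extremals from part (i).

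Since $R_1\le\Pi$ with contact at $\pm t$, we have $Y_1=\Pi$ on $[-t,t]$. In contrast, $R_0$ touches $\Pi$ only at $-t$, where $Y_0(-t)=\Pi(-t)$. Suppose that $y_0=y_1$ on $[-t,-t+\delta]$. Then $Y_0=\Pi$ on a component of $\{Y_0>R_0\}$ beginning at $-t$. Its right end would be a second contact of $R_0$ with $\Pi$, which is impossible.

Hence $s=-t+\delta$ gives a positive rate. Finally, $R_0=R_1$ up to $t-\delta=s+p$. $\square$

*Proof of Theorem 1(b).* Since $\kappa\le\kappa_2$, we have $\mu\le\rho$ throughout $I$. If $\lambda\ge\lambda^*$, then everywhere on $I$

$$p\ge\lambda^*\ge4\sqrt{\kappa/(\kappa+k_1)}=2t_\mu .$$

Lemmas 3(i) and 2(ii) give $r_+=0$.

If $\lambda<\lambda^*$, then $\mu>1$ and $p<2t_\mu$ at a minimizer of $k_1$. Apply Lemma 3(ii) with a slightly smaller $\mu$ and a slightly larger $p$. The resulting pair is valid on a subinterval containing that minimizer, so Lemma 2(i) gives $r_->0$. $\square$

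### D. Two Active Control Bounds

When $\mu>\rho$, the wind can force a long alternating sequence of bang arcs. A change of wind at the end of the sequence then displaces every earlier switch.

**Lemma 4.** *Let $\nu>0$, $1\le\rho\le\bar\rho$, $(1+\nu)\rho\le\mu\le\infty$ and $p\ge0$. There is an ambiguous pair with preview $p$, length $2\lceil p\rceil+4$ and rate*

$$c\,(1+p)^{-2}\exp(-Cp\mu^{-1/4}),$$

*where $c,C>0$ depend only on $\nu$ and $\bar\rho$.*

*Proof.* Put $N=2\lceil p\rceil+2$. If $\mu=\infty$, replace it by $\max\{(1+\nu)\rho,N^4\}$. All constants below depend only on $\nu$ and $\bar\rho$.

*First wind.* Let $\alpha=\rho/(2+2\rho)\in[\frac14,\frac12)$. The points of $[0,N]$ within $\alpha$ of an integer form the *up arcs*, and the rest form the *down arcs*. Let $Y_0''=1$ on up arcs and $Y_0''=-\rho$ on down arcs, with $Y_0(0)=Y_0'(0)=0$. By the choice of $\alpha$ and symmetry, $Y_0$ and $Y_0'$ vanish at the integers, and $0\le Y_0\le\frac18$. Extend $Y_0$ by zero.

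All cutoffs below are smooth, take values in $[0,1]$, and have their first two derivatives bounded by absolute constants. Let $\chi$ be supported in $[0,N]$ and equal to one on $[\frac14,N-\frac14]$. Define

$$\sigma_0=\xi\chi\tanh\!\big(\sqrt\mu\,(\cos2\pi x-\cos2\pi\alpha)\big),\qquad R_0=Y_0-\sigma_0 .$$

We have $|\sigma_0''|\le C\xi\mu$ and $\mu-\rho\ge\mu\nu/(1+\nu)$. Fix a constant $0<\xi\le\frac18$ so that $|\sigma_0''|\le(\mu-\rho)/2$. Then $R_0\in\mathcal C_\mu$, and $Y_0$ is an extremal for it.

The cosine difference has simple zeros at the ends of each down arc, uniformly for $\rho\le\bar\rho$. Hence, on each down arc,

$$\operatorname{meas}\{\sigma_0\ge-\zeta\}\le C_1\zeta/\sqrt\mu\qquad(0<\zeta<\xi/2). \tag{12}$$

*Second extremal.* For a large constant $C_2$ and a small constant $c_2<\xi/4$, put

$$\omega=C_2\mu^{-1/4}+1/N,\qquad \delta=c_2N^{-1}e^{-\omega N}.$$

Let $Z=0$ for $x\le-\delta$, and $Z=(x+\delta)^2/2$ on $[-\delta,0]$. Continue $Z$ as a $C^{1,1}$ function on $[0,N]$. On up arcs let $Z''=0$. On down arcs let

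$$Z''\in\begin{cases}\{1+\rho\},&\sigma_0+Z>0,\\ [0,1+\rho],&\sigma_0+Z=0,\\ \{0\},&\sigma_0+Z<0.\end{cases} \tag{13}$$

A differential inclusion has a solution on any compact interval if its right side is upper semicontinuous, has nonempty compact convex values, and grows at most linearly [13]. This applies to Eq. (13), written as a first order system on each down arc. The function $Z$ is convex, and $Z'\ge\delta$ on $[0,N]$.

We claim that $Z'(x)<2\delta e^{\omega x}$ on $[0,N]$. Otherwise let $x$ be the first point of equality. Since $\delta\omega\le1$ and $\omega N\ge1$, integration gives

$$Z(t)\le\frac{2\delta}{\omega}e^{\omega t}\le2c_2\qquad(0\le t\le x).$$

Apply Eq. (12) to each down arc, truncated at $x$, with $\zeta$ equal to the value of $Z$ at its right end. The down arcs have unit spacing, and $1+\sum_{n\ge0}e^{-\omega n}\le2+1/\omega$. Therefore

$$Z'(x)\le\delta+\frac{2(1+\rho)C_1}{\omega\sqrt\mu}\Big(2+\frac1\omega\Big)\delta e^{\omega x}.$$

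Now $\omega\sqrt\mu\ge C_2$ and $\omega^2\sqrt\mu\ge C_2^2$. For large $C_2$ the right side is less than $2\delta e^{\omega x}$, which is a contradiction. The claim follows, and $0\le Z,Z'\le2c_2$ on $[0,N]$.

*Second wind.* Extend $Z$ linearly beyond $N$. It is then affine on $[N-\frac14,\infty)$. Let the cutoff $\chi_1$ fall from one to zero on $[N-\frac14,N]$, and let $\chi_2$ do so on $[N,N+1]$. Define

$$Y_1=Y_0+\chi_2Z,\qquad R_1=R_0+(\chi_2-\chi_1)Z .$$

The change $R_1-R_0$ and its second derivative are $O(c_2)$. Since $\mu-\rho\ge\nu$, a small $c_2$ ensures $R_1\in\mathcal C_\mu$.

The switching function is $\sigma_1=\sigma_0+\chi_1Z$. We check that $Y_1$ is an extremal.

- On $[-\delta,0]$ and on up arcs, $Y_1''=1$ and $\sigma_1\ge0$.
- On down arcs, the extremal condition is Eq. (13).
- Elsewhere, $\sigma_1=0$ and $|Y_1''|\le Cc_2\le1$.

All four functions vanish outside $[-1,N+1]$. With $s=N/2$, the winds agree up to $s+p\le N-1$, and

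$$\int_{-\infty}^s(y_1-y_0)^2\,dx\ge N\delta^2/2\ge(N+2)\,\delta^2/4 .$$

The rate $\delta^2/4$ has the required lower bound. $\square$

*Proof of the lower bound in Theorem 1(c).* Choose an interval $I'$ on which $k_2\le(\kappa_2+\kappa_3)/2$. There,

$$\frac{\mu}{\rho}=\frac{\kappa}{k_2}\ge\frac{2\kappa_3}{\kappa_2+\kappa_3}>1 .$$

Apply Lemma 4 with the common preview $\max_Ip\le C\lambda$, and note that $\mu\ge c\kappa/\kappa_1$. Lemma 2(i) gives the bound. It also gives the last assertion of Theorem 1. $\square$

## IV. Trajectory Generation with Preview

### A. Algorithm

Let $1\le\mu\le\infty$. For $b\ge1$, let $y_b$ minimize $Q^b$, and put $Y_b(x)=\int_0^xy_b$. The minimizer exists by coercivity and the Arzelà–Ascoli theorem, and is unique by strict convexity. Varying $y_b$ by a constant gives $Y_b(b)=0$. The first variation is then $-\int\sigma e'$, so $Y_b$ is an extremal on $[0,b]$.

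An extremal is convex where it exceeds $1$ and concave where it is below $-1$. As $Y_b$ vanishes at both ends, $|Y_b|\le1$. The mean value theorem on unit intervals then gives $|y_b|\le2+\rho$. Put $L_*=2\bar\rho+5$.

If $p\le2L_*$, take $y=0$. Otherwise use the following receding horizon rule, with $x_j=jp/2$.

STEP 1. At $x_j$, compute $y_{b_j}$, where $b_j=\min(x_j+p,T)$. For $j=0$, set $y(0)=y_{b_0}(0)$.

STEP 2. Move toward $y_{b_j}$ with slope $1$ or $-\rho$ until it is reached.

STEP 3. Follow $y_{b_j}$ until $x_{j+1}$, and return to STEP 1. The rule stops when $x=T$.

Throughout, $|y|\le2+\rho$. Hence STEP 2 takes a distance less than $L_*<p/2$.

### B. Optimality Check

**Lemma 5.** *The algorithm is a rule with preview $p$ and rate*

$$C(1+p)^{-2}\exp(-cp\mu^{-1/4}),$$

*where $c$, $C$ and $C_0$ depend only on $\bar\rho$.*

*Proof.* Since $\inf Q^T\ge-\rho T$, the choice $y=0$ has rate $\rho$. This settles the case $p\le2L_*$.

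Otherwise, let $p\le b\le T$ and $Z=Y_b-Y_T$ on $[0,b]$. The extremal conditions give $ZZ''\ge0$. So $Z^2$ is convex, and since $Z(0)=0$, it is nondecreasing. After exchanging the two extremals if necessary, $Z$ is nonnegative, nondecreasing, convex and at most 2. Write the two switching functions as $\sigma_-$ and $\sigma_+=\sigma_-+Z$.

Suppose first that $\mu<\infty$. On any interval $[x,x+L_*]\subset[0,b]$, neither switching function can keep a strict sign, because $|y_b|,|y_T|\le2+\rho$. The sum $S=\sigma_++\sigma_-$ therefore takes a value at most $-Z(x)$ and a value at least $Z(x)$.

By Eq. (8), $|S'|\le C\sqrt\mu$. So $|S|<Z(x)$ on a subset of measure at least $cZ(x)/\sqrt\mu$. On that subset $\sigma_+>0>\sigma_-$, and $Z''=1+\rho$. Consequently

$$Z'(x+L_*)-Z'(x)\ge cZ(x)/\sqrt\mu .$$

Use this on $n$ consecutive intervals, and use convexity on the next $n$. This gives

$$Z(x+2nL_*)\ge\big(1+cn^2/\sqrt\mu\big)Z(x).$$

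Thus $Z$ at least doubles over a distance $C\mu^{1/4}$, and

$$Z(b-p/4)\le4\exp(-cp\mu^{-1/4}).$$

For $\mu=\infty$, the same inequality follows from $Z\le2$. By convexity, the supremum and the total variation of $y_b-y_T$ on $[0,b-p/2]$ are both at most

$$\delta=16p^{-1}\exp(-cp\mu^{-1/4}).$$

On the $j$th block, either this estimate applies to $y_{b_j}$, or $y_{b_j}=y_T$. The difference $y-y_{b_j}$ starts with size at most $2\delta$ and moves monotonically toward zero. Hence $e=y-y_T$ has supremum and total variation at most $3\delta$ on each block. In Eq. (11) for $Y_T$, the boundary term vanishes and $|\sigma|\le2$. Therefore

$$Q^T(y)-Q^T(y_T)\le\tfrac92\delta^2T+6\delta\,(2T/p+1),$$

which is the required bound. $\square$

*Proof of the upper bound in Theorem 1(c).* Throughout $I$, $\mu\le\kappa/\kappa_1$ and $p\ge\lambda$. Apply Lemma 5 with curvature bound $\kappa/\kappa_1$ and preview $\lambda$, and then apply Lemma 2(ii). $\square$

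## V. Numerical Example

We evaluate the thresholds in a closed-form model with parameters of transport aircraft size. Let $W^0=0$, let $K_{des}$ be constant with $K_{des}/K_{cr}=45$ m/s, and let

$$\tilde D\propto(V/V_m)^2+(V_m/V)^2,\qquad V_m=180\,(5/7)^{1/4}\ \text{m/s},$$

independently of altitude. Then $\Gamma=-gF_G$. Since $P$ is strictly convex, $\Gamma$ changes sign once above 45 m/s, at $V=180$ m/s. At this speed,

$$|\beta|=F/3,\qquad q=gFP''/P=13gF/(3V^2).$$

Take this speed at both end points and inside the envelope, and scale the drag to give a $3^\circ$ glide. Use the limits of [2]: $\gamma\ge-6^\circ$, and ROD between 2.54 and 25 m/s. Then $d_+=g/(2V)$ and $d_-\approx2.71\,g/V$, so (A1)–(A3) hold.

**Table 1. Thresholds, with lengths evaluated for $\varepsilon=2$ m/s**

| | First threshold | Second threshold |
|---|---|---|
| Curvature (m$^{-1}$s$^{-1}$) | $1.07\times10^{-4}$ | $5.81\times10^{-4}$ |
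| Wavelength of a sinusoidal error with this curvature | 860 m | 370 m |
| Limit of the critical preview $\lambda^*\sqrt{\varepsilon/\kappa_1}$ | 390 m | 500 m |

The preview values evaluate an asymptotic formula at a finite amplitude, so they indicate scale only. The cost involved is modest. For a 6 km band, the unit $\varepsilon\int_I|\beta|d\,dz$ in Lemma 2 equals the cost of about 160 m of cruise.

## VI. Conclusion

We determined how far optimal descent guidance from local wind data can be extended in the model of Park and Clarke, for small forecast errors on a nondegenerate singular arc. Their method is exactly optimal below the curvature $\kappa_1$. Above it, every law without preview has a worst-case loss of first order in the error, whatever its computational power.

Up to $\kappa_2$, the preview that removes this first order loss is known exactly. Above $\kappa_2$, the loss persists for every preview of order $\sqrt\varepsilon$, and a receding horizon rule attains the lower bound up to the constants in the prefactor and exponent of Eq. (7). The best values of those constants, and errors that reach the initial or final bang arcs, are not treated.
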